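# Convex local losses, nonconvex components: A work–time trade-off for high-dimensional decentralized finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized composite optimization when each of $m$ agents has a convex local loss that averages $n$ smooth but possibly nonconvex components. The dimension is unrestricted, the global loss is strongly convex with condition number $\kappa\ge16\max\{m,\sqrt{mn}\}$, and the accuracy $\epsilon$ is below a universal constant. Let $\hat T$ be the number of parallel gradient steps (time) and $\hat G$ the total number of component gradients (work), both in units of $\sqrt\kappa\log(1/\epsilon)$. We prove that every randomized algorithm, even with free communication, satisfies

$$\hat T=\Omega(1),\qquad \hat G=\Omega\big(\min\{(mn)^{3/4},\,n\sqrt m\}\big),\qquad \hat G\,\hat T^3=\Omega(n^3).$$

We give an algorithm that attains every point allowed by these bounds and by $\hat G\le m\hat T$, within a factor $O(\log(2mn))$ in each cost. Hence, for $m=n^a$ with $1<a<4$, no algorithm is near-optimal in both time and work. For linear-span algorithms we also prove a trade-off between time and the number of messages.

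**Index Terms:** Decentralized optimization, variance reduction, sum-of-nonconvex, lower bounds.

## 1 Introduction

In distributed learning, the objective is a finite sum at two levels. Each of $m$ agents averages $n$ components into a local loss, and the network averages the local losses. Convexity can be assumed of the components, of the local losses, or only of the global loss.

Ye, Xiong and Zhang [1] proposed PMGT-VR, which solves strongly convex composite problems with $O((n+\kappa)\log\frac1\epsilon)$ component gradients per agent. They contrast it with methods that need convex local losses, and state that it extends to nonconvex ones. Their proof, however, uses co-coercivity of every component, which requires convex components [2]. This leaves open what convexity of the local losses is worth by itself. The intermediate case occurs in shift-and-invert PCA [15]. There a local loss is convex once the shift exceeds the top eigenvalue of the local covariance, while its components may remain nonconvex.

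We answer this question up to a logarithmic factor, for ill-conditioned problems in unrestricted dimension. The answer depends on whether "computation per agent" means elapsed parallel time or total work divided by $m$. For PMGT-SAGA the two are the same. In our setting they have different optima, which in general cannot be reached together.

### 1.1 Contributions

Let $N=mn$. All results assume $\kappa\ge16\max\{m,\sqrt N\}$ and small $\epsilon$, and costs are in units of $\sqrt\kappa\log\frac1\epsilon$. The hard instances are quadratics of exponentially large dimension.

1. We prove the trade-off $\hat G\hat T^3=\Omega(n^3)$ for all randomized algorithms. It holds even when all agents have the same strongly convex local loss.
2. We prove that the work is $\Omega(\min\{N^{3/4},n\sqrt m\})$ with strongly convex local losses. The first term is the cost of ignoring local convexity. The second is the cost of using only full local gradients. Combining the two ideas does not reduce the work.
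3. We give a proximal algorithm that follows the whole trade-off curve within a factor $O(\log 2N)$. Its number of communication rounds has the accelerated order, up to logarithms.
4. For linear-span algorithms, we show that near-optimal time can force polynomially more messages than a slower method needs.

It follows that no algorithm extends the $n+\kappa$ rate of [1] to nonconvex components for all $m$ and $n$, even if the local losses are strongly convex.

### 1.2 Related work

For $N$ convex components, Katyusha [3] uses $O((N+\sqrt{N\kappa})\log\frac1\epsilon)$ gradients, which is optimal for large $\kappa$ [5]. Scaman et al. [10] settled the worst-case number of communication rounds. Accelerated decentralized methods for convex components appear in [11], [12]. For nonconvex objectives, Luo et al. [13] count time and work separately, and one algorithm is near-optimal for both. Nested sums with nonconvex objectives are also studied in [14].

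For a strongly convex sum of nonconvex components, Katyusha X [4] uses $O((N+N^{3/4}\sqrt\kappa)\log\frac1\epsilon)$ gradients. Liu and Low [2] decentralized it and asked whether the factors of $n$ in their communication bound can be removed. Lower bounds of order $N^{3/4}\sqrt\kappa$ are known under average smoothness [6] and average similarity [7]. Peng, Tang and Jia [8] obtain tight bounds for individually smooth nonconvex and PL sums by spreading a weak signal over many components. Wu et al. [9] obtain an $N^{3/4}$ factor for nonconvex–concave sums from a branching construction of exponential dimension. Our split instance is in the spirit of [8], [9]. These lower bounds count total queries to a single sum. We know of no earlier work–time trade-off for the two-level problem.

Several of our tools are borrowed. The instances place Nesterov's chain [16] in the full Fock space of free probability [17]. The passage to randomized algorithms adapts the rotation-invariance argument behind the block Krylov reduction of [18]. The algorithm combines accelerated proximal point steps [23], loopless Katyusha momentum [3], [19], the stability analysis of mini-batch proximal steps [20], [21], and accelerated stochastic approximation [22]. The main new ingredients are the masked instance of Section 3.2 and the subadditivity inequality of Lemma 2.

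### 1.3 Paper organization

Section 2 fixes the model. Section 3 builds the instances and the algorithm. Section 4 states the results, Section 5 derives them from a few lemmas, and Section 6 concludes. The lemmas are proved in the appendices.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

The problem is

$$\min_{x\in\mathbb R^d}h(x)=f(x)+r(x),\qquad f=\frac1m\sum_{i=1}^mf_i,\qquad f_i=\frac1n\sum_{j=1}^nf_{i,j}.$$

The regularizer $r$ is closed, proper and convex, and its proximal map is available to all agents. A starting point $x^0\in\operatorname{dom}r$ is given.

**Assumption 1.** Each $\nabla f_{i,j}$ is $L$-Lipschitz.

**Assumption 2.** The function $f$ is $\mu$-strongly convex.

**Assumption 3.** Each $f_i$ is convex.

Put $\kappa=L/\mu$ and let $x^*$ minimize $h$. We use three classes, each containing instances of every dimension:

- $\mathcal F$ consists of all problems satisfying Assumptions 1–3.
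- $\mathcal Q\subset\mathcal F$ requires $r=0$, $x^0=0$, quadratic components, and $\mu$-strongly convex $f_i$.
- $\mathcal Q_0\subset\mathcal Q$ requires in addition $f_1=\dots=f_m$.

**Algorithms.** An algorithm proceeds in *steps*. In a step, each agent in some nonempty set queries one of its own components at one point, and receives the value and gradient. All choices, and the output $\hat x$, are arbitrary measurable functions of a random seed and of all answers from earlier steps, at all agents.

An algorithm *solves* a class if $\mathbb E\,h(\hat x)-h(x^*)\le\epsilon\,(h(x^0)-h(x^*))$ on every instance. Its *time* $T$ and *work* $G$ are the suprema, over the class, of the expected numbers of steps and of queries. Thus $T\le G\le mT$. We consider only algorithms with finite costs.

**Decentralized communication.** Theorem 1 places no limit on communication. Our algorithm runs on a connected graph, with $O(1)$ vectors sent over each edge in a round. As in [1], $W$ denotes a gossip matrix of the graph: it is symmetric, $0\preceq W\preceq I$, and $\operatorname{null}(I-W)=\operatorname{span}(\mathbf 1)$. Its gap is $\gamma=1-\lambda_2(W)$.

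**Span algorithms.** This restricted model is used only in Theorem 3, with $r=0$. Each agent holds a subspace, initially $\{0\}$. It queries points of that subspace and adds the resulting gradients to it. After each step, any number of *messages* may be sent. One message adds the sender's entire subspace to the subspaces of all agents. The output lies in the sum of the subspaces. We write $M$ for the supremum of the expected number of messages.

### 2.2 Notation

Throughout, we assume

$$\kappa\ge16\max\{m,\sqrt N\},\qquad 0<\epsilon\le e^{-30}.\tag{1}$$

Set $\Lambda=\sqrt\kappa\log(1/\epsilon)$, and write $\hat T=T/\Lambda$, $\hat G=G/\Lambda$ and $\hat M=M/\Lambda$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. The Bregman divergence is $D_F(u,v)=F(u)-F(v)-\langle\nabla F(v),u-v\rangle$. For a set $B$ of agents, $f_B$ is the average of their local losses. Orthogonal projection onto $V$ is written $\operatorname{proj}_V$.

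### 2.3 Preliminaries

**Words.** We call the pairs $a=(i,j)$ *letters*. A nonempty set of words is *prefix-closed* if it contains every prefix of its members, including the empty word $\varnothing$. *Suffix-closed* is defined in the same way. The set of concatenations of a word in $\mathcal V$ with a word in $\mathcal Y$ is $\mathcal V\mathcal Y$. It is prefix-closed if both factors are.

For a set $A$ of letters, let $\hat A=A\cup\{\varnothing\}$, and let $A^*$ be the set of all words over $A$. Both sets are prefix-closed and suffix-closed.

**Tensors.** Let $\mathcal K$ be a Euclidean space. Attach a vector $\xi_a\in\mathcal K$ to each letter, so that the mean $\phi=\frac1N\sum_a\xi_a$ is a unit vector. A word $w=a_1\cdots a_\ell$ gives the tensor $\xi_w=\xi_{a_1}\otimes\dots\otimes\xi_{a_\ell}$, and $\xi_\varnothing=1\in\mathbb R$.

**Progress.** For a set $\mathcal V$ of words, let $V_\ell\subseteq\mathcal K^{\otimes\ell}$ be spanned by the tensors of its words of length $\ell$. Define

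$$\pi_\ell(\mathcal V)=\big\|\operatorname{proj}_{V_\ell}\phi^{\otimes\ell}\big\|^2,\qquad \Pi(\mathcal V)=\sum_{\ell\ge0}\pi_\ell(\mathcal V).$$

The quantity $\Pi$ is monotone under inclusion. Also $\Pi(\hat A)\le2$ for every $A$. Since $\pi_\ell(A^*)=\pi_1(A)^\ell$,

$$\pi_1(A)\le\tfrac12\quad\Longrightarrow\quad\Pi(A^*)\le2.\tag{2}$$

## 3 Instance and Algorithm Development

### 3.1 The General Construction

Fix a scale $k\in[1,\kappa/8]$ and put $\lambda=L/(8k)$, so that $\lambda\ge\mu$. For a depth $D$ to be chosen later, let $E=\bigoplus_{\ell=0}^D\mathcal K^{\otimes\ell}$. Let $P$ be the projector onto the levels $\ell\ge1$. For $\xi\in\mathcal K$, the operator $U(\xi)$ maps $v$ to $v\otimes\xi$ on levels below $D$, and vanishes on level $D$.

**The chain.** The global Hessian will be

$$H=\mu I+\lambda\big(I+P-U(\phi)-U(\phi)^\top\big).$$

It is tridiagonal on the orthonormal vectors $\phi^{\otimes\ell}$. Define $\nu>0$ by $2\cosh\nu=2+\mu/\lambda$, so that $\nu\le\sqrt{8k/\kappa}\le1$. Put

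$$x^\star=\sum_{\ell=0}^Dc_\ell\,\phi^{\otimes\ell},\qquad c_\ell=\frac{\sinh((D+1-\ell)\nu)}{\sinh((D+1)\nu)}.$$

The identity $c_{\ell-1}+c_{\ell+1}=2c_\ell\cosh\nu$ gives $Hx^\star=g_0$, where $g_0=(\mu+\lambda-\lambda c_1)\xi_\varnothing$.

**The components.** Component $a$ uses its own vector in place of $\phi$:

$$f_a(x)=\tfrac12x^\top H_ax-\langle g_0,x\rangle,\qquad H_a=\mu I+\lambda\big(I+\Sigma_a-U(\xi_a)-U(\xi_a)^\top\big).$$

The symmetric operators $\Sigma_a$ will average to $P$ and map each $\xi_w$ to a multiple of itself. Then $f$ has Hessian $H$ and minimizer $x^\star$. Moreover,

$$H_a\xi_w\in\operatorname{span}\{\xi_w,\ \xi_{w^-},\ \xi_{wa}\},\tag{3}$$

where $w^-$ is $w$ without its last letter. Words that do not exist or are longer than $D$ are omitted. We write $\operatorname{span}\mathcal V\subseteq E$ for the span of the tensors of the words in $\mathcal V$ of length at most $D$.

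**Rotation.** Let $e\in\mathbb R^{d'}$ be a unit vector and $Q$ an orthogonal map of $E\otimes\mathbb R^{d'}$. A *rotated copy* of the instance has Hessians $Q(H_a\otimes I)Q^\top$ and has $Q(g_0\otimes e)$ in place of $g_0$. Its minimizer is $Q(x^\star\otimes e)$, and its initial gap is unchanged.

### 3.2 The Masked and Split Instances

Let $(e_a)$ be the standard basis of $\mathbb R^N$.

**Masked instance.** Take $\mathcal K=\mathbb R\phi\oplus\mathbb R^N$, any $k\in[1,\kappa/8]$, and

$$\xi_{i,j}=\phi+k\Big(e_{i,j}-\frac1n\sum_{j'}e_{i,j'}\Big),\qquad\Sigma_{i,j}=P.$$

Every agent holds the whole chain, covered by a mask that cancels in its own full sum. There are two natural ways to advance one level. One agent can evaluate all its components, which is cheap but takes time $n$. Alternatively, many agents can average out their masks, which is fast but takes about $k^2$ queries.

**Split instance.** Take $\mathcal K=\mathbb R^N$, $k=\max\{m,\sqrt N\}$, and

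$$\xi_{i,j}=\sqrt N\,e_{i,j},\qquad\Sigma_{i,j}=mP_i.$$

Here $P_i$ projects onto the span of the words whose last letter belongs to agent $i$. The signal is divided among all components, and $mP_i$ restores local convexity without revealing new words.

### 3.3 The Algorithm

The algorithm has one parameter, $k\in[1,\min\{n^2,\sqrt N\}]$. Set

$$\beta=\frac Lk,\qquad\theta=\frac12\sqrt{\frac k\kappa},\qquad S=\Big\lceil\frac5\theta\Big\rceil,\qquad p=\min\Big\{m,\Big\lceil128\sqrt{km}+\frac{k^2}n\Big\rceil\Big\}.$$

Put $q=64k/p$ if $p<m$, and $q=0$ if $p=m$. In the first case $k<m$, so $p\ge128k$ and $q\le\frac12$. In both cases $np\ge k^2$.

**Sampling agents.** The outer loop takes proximal steps on the losses of $p$ random agents. This is where local convexity is used. Given a snapshot $\tilde x$, a center $y$ and a set $B$ of agents, define

$$F_B(u)=f(\tilde x)+\langle\nabla f(\tilde x),u-\tilde x\rangle+D_{f_B}(u,\tilde x),\qquad r_y(u)=r(u)+\tfrac\beta2\|u-y\|^2.$$

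Let $h_B=F_B+r$ and $\Phi_B=F_B+r_y$, and let $x_B$ minimize $\Phi_B$.

**Algorithm 1** (one epoch, with input $x$).

1. Set $z=\tilde x=x$ and compute every $\nabla f_i(\tilde x)$.
2. Repeat $S$ times:
   - Set $y=\theta z+q\tilde x+(1-\theta-q)x$, and draw a uniform $p$-subset $B$ of the agents.
   - Obtain $(x^+,g)$ from Algorithm 2.
   - With probability $q$, set $\tilde x\leftarrow x$ and recompute every $\nabla f_i(\tilde x)$.
   - Set $z\leftarrow z-g/(\beta\theta)$ and $x\leftarrow x^+$.
3. Output the mean of the values of $x$ at the start of the $S$ iterations.

**Sampling components.** The inner loop solves the proximal problem with the agents of $B$ working in parallel. Put $J=\lceil\sqrt{32k}\rceil$, $b=\lceil J^3/p\rceil$, $\alpha_\tau=2/(\tau+1)$ and $\eta_\tau=\tau/(4L)$.

**Algorithm 2** (proximal step, with input $B$ and $y$).

1. Set $u=y$ and perform $\lceil\log_2(40N)\rceil$ *passes*. A pass computes $\nabla F_B(u)$ and sets $\bar u_0=v_0=u$. For $\tau=1,\dots,J$, each $i\in B$ draws a list $I_i$ of $b$ independent uniform indices, and
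$$\begin{aligned}
\hat u_\tau&=(1-\alpha_\tau)\bar u_{\tau-1}+\alpha_\tau v_{\tau-1},\\
g_\tau&=\nabla F_B(u)+\frac1{pb}\sum_{i\in B}\sum_{j\in I_i}\big(\nabla f_{i,j}(\hat u_\tau)-\nabla f_{i,j}(u)\big),\\
v_\tau&=\operatorname{prox}_{\eta_\tau r_y}(v_{\tau-1}-\eta_\tau g_\tau),\\
\bar u_\tau&=(1-\alpha_\tau)\bar u_{\tau-1}+\alpha_\tau v_\tau .
\end{aligned}$$
The pass ends with $u\leftarrow\bar u_J$.
2. Set $x^+=\operatorname{prox}_{r_y/L}(u-\nabla F_B(u)/L)$ and $\zeta=L(u-x^+)+\nabla F_B(x^+)-\nabla F_B(u)$.
3. Output $x^+$ and $g=\zeta+\beta(y-x^+)$.

## 4 Main Results

### 4.1 Main Results

**Theorem 1.** Assume (1). Every randomized algorithm that solves $\mathcal Q_0$ satisfies

$$\hat T=\Omega(1)\qquad\text{and}\qquad\hat G\,\hat T^3=\Omega(n^3).$$

Every randomized algorithm that solves $\mathcal Q$ also satisfies

$$\hat G=\Omega\big(\min\{N^{3/4},\,n\sqrt m\}\big).$$

**Theorem 2.** Assume (1) and let $1\le k\le\min\{n^2,\sqrt N\}$. Then $\lceil\log_2(1/\epsilon)\rceil$ epochs of Algorithm 1 solve $\mathcal F$ with

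$$\hat T=O\Big(\frac n{\sqrt k}\log2N\Big),\qquad\hat G=O\Big(\min\Big\{\frac N{\sqrt k},\ n\sqrt m+k^{3/2}\Big\}\log2N\Big).$$

They use $O(\Lambda\gamma^{-1/2}\log(2m)\log(2N))$ communication rounds. If one takes $p=m$, the bounds on time and rounds hold without Assumption 3.

**Corollary 1.** Assume (1), and define

$$t^\star=\max\{1,\ n^{3/4}m^{-1/4}\},\qquad g^\star(t)=\min\{N^{3/4},\,n\sqrt m\}+\frac{n^3}{t^3}.$$

Every algorithm that solves $\mathcal F$ has $\hat T=\Omega(t^\star)$ and $\hat G=\Omega(g^\star(\hat T))$. Conversely, for every $t\ge t^\star$, some algorithm solves $\mathcal F$ with $\hat T=O(t\log2N)$ and $\hat G=O(g^\star(t)\log2N)$.

**Theorem 3.** Assume (1). Every span algorithm that solves $\mathcal Q_0$ satisfies

$$\big(\hat M+\hat T/n\big)\,\hat T^3=\Omega\big(n^2/\log^4(2m)\big).$$

**Remark 1.** Up to logarithms, Corollary 1 has three regimes.

- For $m\le n$, one algorithm is optimal in both costs, and local convexity improves neither.
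- For $n<m<n^4$, optimal time needs work $\min\{N^{3/4},n^3\}$. The optimal work $n\sqrt m$ needs time $n^{2/3}m^{-1/6}$.
- For $m\ge n^4$, time $1$ and work $n\sqrt m$ are attained together.

In all three, the optimal time is the same for identical strongly convex local losses as for arbitrary nonconvex ones.

**Remark 2.** Take $m=n^3$ and ignore logarithms. The fastest algorithms do $\sqrt n$ times the optimal work, and the cheapest take $n^{1/6}$ times the optimal time. By Theorem 3, the fastest span algorithms need $\hat M\gtrsim m^{2/3}$. Algorithm 1 with $k=1$ has $p=O(\sqrt m)$ and $J=O(1)$, so it needs only $\hat M\lesssim m^{1/2}$.

### 4.2 Comparison to Existing Algorithms

Table 1 lists guarantees that allow nonconvex components.

| Method | Time | Work | Rounds |
|---|---|---|---|
| Accelerated full gradients [24] | $n$ | $mn$ | $\gamma^{-1/2}$ |
| PMGT-SVRG, as analyzed in [2] | $\sqrt{n\kappa}$ | $m\sqrt{n\kappa}$ | $\sqrt\kappa\,\gamma^{-1/2}$ |
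| PMGT-KatyushaX [2] | $n^{3/4}$ | $mn^{3/4}$ | $n^{1/4}\gamma^{-1/2}$ |
| Algorithm 1, any $t\ge t^\star$ | $t$ | $g^\star(t)$ | $\gamma^{-1/2}$ |
| Theorem 1 (lower bound) | $t\gtrsim t^\star$ | $g^\star(t)$ | unrestricted |

*Table 1. Costs under (1), in units of $\Lambda$ and without logarithmic factors.*

Compared with PMGT-KatyushaX, the time improves by a factor $\min\{m^{1/4},n^{3/4}\}$. The polynomial dependence of the rounds on $n$ also disappears. Our implementation averages exactly along a spanning tree, whereas [2] uses gossip. Up to logarithms, the number of rounds matches the worst-case bound of [10] for span methods.

On $\mathcal Q$, the work bound of Theorem 1 is tight up to a constant. Its two terms are attained by Katyusha X on all $N$ components [4] and by Katyusha on the $m$ local losses [3].

With convex components and $\kappa\ge N$, there is no trade-off. Katyusha with mini-batches of size $\sqrt N$ has the optimal work $\sqrt N$ and, up to a logarithm, the optimal time $1+\sqrt N/m$.

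Finally, take $\kappa=n\ge256m$. Theorem 1 shows that both $T$ and $G/m$ are $\Omega(n(n/m)^{1/4}\log\frac1\epsilon)$ on $\mathcal Q$. This exceeds the rate of [1] by a factor $(n/m)^{1/4}$. The convergence theorem of [1] for convex components is not affected.

## 5 Complexity Analysis

### 5.1 Complexity Analysis: A Sketch

Suppose that the letters in $A_t$ are queried at step $t$. By (3), the reachable words after $s$ steps are $\hat A_1\cdots\hat A_s$. We cut the run into blocks and show that each block raises $\Pi$ by at most a constant. An accurate output needs $\Pi=\Omega(\Lambda/\sqrt k)$.

In the masked instance the letters are linearly dependent, and letters from different blocks can cancel each other's masks exactly. Counting discovered coordinates therefore does not work. Lemma 2 controls all such cancellations at once.

### 5.2 The Progress Inequality

**Lemma 1.** The masked instance lies in $\mathcal Q_0$ and the split instance lies in $\mathcal Q$. The same holds for their rotated copies.

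**Lemma 2.** If $\mathcal V$ is prefix-closed, then $\pi_\ell(\mathcal V)$ is nonincreasing in $\ell$. If in addition $\mathcal Y$ is suffix-closed, then

$$\Pi(\mathcal V\mathcal Y)\le\Pi(\mathcal V)+\Pi(\mathcal Y).$$

The next lemma says that half of an agent's components reveal little about $\phi$.

**Lemma 3.** In the masked instance, let $A^{(i)}$ be a set of at most $n/2$ letters of agent $i$, for each $i$. Then, for $\ell\ge1$,

$$\pi_\ell\Big(\bigcup_i(A^{(i)})^*\Big)\le\sum_i\Big(\frac{2|A^{(i)}|}{k^2}\Big)^\ell.$$

In particular, $A=\bigcup_iA^{(i)}$ satisfies $\pi_1(A)\le2|A|/k^2$.

Two further lemmas turn small progress into large error.

**Lemma 4.** For every $\Pi_0$ there is a depth $D$ such that each prefix-closed $\mathcal V$ with $\Pi(\mathcal V)\le\Pi_0$ satisfies

$$\tfrac\mu2\operatorname{dist}^2(x^\star,\operatorname{span}\mathcal V)\ge\tfrac14e^{-4\nu\Pi_0}\big(f(0)-f(x^\star)\big).$$

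**Lemma 5.** Fix either instance, with scale $k$, and a number $Z\ge0$. Suppose that one of the following holds.

(a) An algorithm with time at most $T$ and work at most $G$ solves all rotated copies, of all depths. Moreover, $\Pi(\hat A_1\cdots\hat A_s)\le3+Z$ whenever $s\le4T$, $\sum_t|A_t|\le4G$, and each $A_t$ has at most one letter per agent.

(b) A span algorithm solves the instance at all depths. At each depth, with probability at least $\frac12$, its output lies in $\operatorname{span}\mathcal V$ for some prefix-closed $\mathcal V$ with $\Pi(\mathcal V)\le3+Z$.

Then $Z\ge\Lambda/(23\sqrt k)$.

### 5.3 Proof of Theorem 1

*Time.* Use the masked instance with $k=1$. Reachable words have length at most $4T$, so Lemma 5(a) applies with $Z=4T$. Hence $\hat T\ge1/92$.

*Trade-off.* Use the masked instance with $k=\sqrt{nG/T}$. Since $T\le G\le mT$, we have $1\le k\le\sqrt N\le\kappa/8$.

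Consider a schedule with at most $4T$ steps and $4G$ queries. Call a run of consecutive steps *light* if it has at most $n/2$ steps and at most $k^2/4$ queries. The set $A$ of letters in a light run has at most $n/2$ letters per agent. Lemma 3 and (2) give $\Pi(A^*)\le2$, and the product of the $\hat A_t$ over the run lies in $A^*$.

Cut the schedule greedily into blocks. A block is a maximal light run, possibly empty, followed by one more step. One light run may remain at the end. Every block has more than $n/2$ steps or more than $k^2/4$ queries. So the number of blocks is at most

$$\frac{8T}n+\frac{16G}{k^2}=\frac{24T}n.$$

By Lemma 2, each block adds at most $4$ to $\Pi$, and the last run adds at most $2$. Lemma 5(a) with $Z=96T/n$ yields

$$\hat T\ge\frac n{2208\sqrt k}.\tag{4}$$

Raising (4) to the fourth power and substituting $k^2=n\hat G/\hat T$ gives $\hat G\hat T^3=\Omega(n^3)$.

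*Work.* Use the split instance. Its letters are orthogonal, so $\pi_1(A)=|A|/N$. Now call a run light if it has at most $N/2$ queries. The same cutting produces at most $8G/N$ blocks, so Lemma 5(a) applies with $Z=32G/N$. Therefore

$$\hat G\ge\frac N{736\sqrt k}=\frac1{736}\min\{n\sqrt m,\ N^{3/4}\}.\qquad\blacksquare$$

### 5.4 Proofs of Theorem 2 and Corollary 1

Fix one iteration of Algorithm 1 and condition on $(x,\tilde x,z)$. The first lemma controls the inner loop. The second controls the error from sampling agents.

**Lemma 6.** Suppose that $f_B$ is convex, and let $u$ be the point at the end of step 1 of Algorithm 2. Then $g\in\partial h_B(x^+)$, and

$$\mathbb E\big[\|u-x_B\|^2\mid B\big]\le\frac{\|y-x_B\|^2}{40N},\qquad\|x^+-x_B\|\le\|u-x_B\|,\qquad\|\zeta\|\le4L\|u-x_B\|.$$

**Lemma 7.** If Assumption 3 holds or $p=m$, then

$$\mathbb E\big[h(x^+)-h_B(x^+)\big]\le q\,\mathbb E\,D_{f_B}(\tilde x,x^+)+m\beta\,\mathbb E\|x^+-x_B\|^2.$$

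**Proof of Theorem 2.** Since $g-\nabla F_B(x^+)\in\partial r(x^+)$, every $v$ satisfies

$$h_B(v)\ge h_B(x^+)+\langle g,v-x^+\rangle+D_{f_B}(v,x^+).$$

Take $v=x^*,\tilde x,x$ with weights $\theta,q,1-\theta-q$. The weighted mean of these points is $y+\theta(x^*-z)$. Dropping two nonnegative divergences gives

$$\begin{aligned}
h_B(x^+)+qD_{f_B}(\tilde x,x^+)\le{}&\theta h_B(x^*)+qh_B(\tilde x)+(1-\theta-q)h_B(x)\\
&+\theta\langle g,z-x^*\rangle-\langle g,y-x^+\rangle.
\end{aligned}$$

Let $z^+=z-g/(\beta\theta)$. Because $\beta\theta^2=\mu/4$ and $g=\zeta+\beta(y-x^+)$, the second line equals

$$\frac\mu8\big(\|z-x^*\|^2-\|z^+-x^*\|^2\big)+\frac{\|\zeta\|^2}{2\beta}-\frac\beta2\|y-x^+\|^2.$$

Write $\Delta(v)=h(v)-h(x^*)$, and define the Lyapunov function

$$\Psi=\Delta(x)+\Delta(\tilde x)+\frac\mu8\|z-x^*\|^2.$$

For fixed $v$ we have $\mathbb E\,h_B(v)=h(v)$. The new snapshot has expected gap $(1-q)\Delta(\tilde x)+q\Delta(x)$. With Lemma 7, we obtain

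$$\mathbb E\,\Psi^+\le\Psi-\theta\Delta(x)+\mathbb E\Big[\frac{\|\zeta\|^2}{2\beta}+m\beta\|x^+-x_B\|^2-\frac\beta2\|y-x^+\|^2\Big].$$

Use $\|y-x^+\|^2\ge\frac12\|y-x_B\|^2-\|x^+-x_B\|^2$ and Lemma 6. The bracket is at most

$$\beta\big(8k^2+m+\tfrac12\big)\|u-x_B\|^2-\tfrac\beta4\|y-x_B\|^2.$$

Its expectation is nonpositive, since $8k^2+m+\frac12\le10N$. Thus $\mathbb E\,\Psi^+\le\Psi-\theta\Delta(x)$.

At the start of an epoch, $\Psi\le\frac94\Delta(x)$ by strong convexity. Summing over the epoch and using convexity, the expected gap of the output is at most $\frac9{4\theta S}\le\frac12$ times that of the input. This proves the accuracy claim.

We now count costs. A pass takes time $n+2bJ=O(n+\sqrt k+k^2/p)=O(n)$ and work $O(np)$. Step 2 of Algorithm 2 costs no more than this. The snapshot update takes time at most $n$ and expected work $qN\le np$. The start of an epoch takes time $n$ and work $N$, which is $O(Snp)$ because $\kappa\ge m$. Since $S=O(\sqrt{\kappa/k})$,

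$$\hat T=O\big(nk^{-1/2}\log2N\big),\qquad\hat G=O\big(npk^{-1/2}\log2N\big).$$

Substituting $p$ gives the stated work.

An epoch uses $O(SJ\log2N)=O(\sqrt\kappa\log2N)$ sums and broadcasts. On a breadth-first spanning tree, each takes a number of rounds proportional to the diameter. The diameter is $O(\gamma^{-1/2}\log2m)$ [25]. Indeed, a Chebyshev polynomial of that degree in $W$ is at operator distance less than $1/m$ from $\frac1m\mathbf{11}^\top$, so it has no zero entry.

When $p=m$ we have $f_B=f$, and only the convexity of $f$ was used. ∎

**Proof of Corollary 1.** The lower bounds follow from Theorem 1 and $\hat G\le m\hat T$. For the upper bounds, take $k=\sqrt N$ if $m\le n$, and $k=\max\{1,n^2/t^2\}$ if $m>n$. The second choice is admissible because $t\ge t^\star$. ∎

### 5.5 Proof of Theorem 3

If $nM>mT$, then $\hat M\hat T^3\ge\hat G\hat T^3/n=\Omega(n^2)$ by Theorem 1. Otherwise, use the masked instance with $k^2=2n+n^2M/T$. Then $k^2\le3N$, so $k\le\kappa/8$.

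With probability at least $\frac12$, the algorithm uses at most $4T$ steps and $4M$ messages. Attach each message to the preceding step. Call a run light if it has at most $n/2$ steps and at most $k^2/(2n)$ messages.

Suppose that all subspaces lie in $\operatorname{span}\mathcal V$ before a light run, with $\mathcal V$ prefix-closed. Let $A^{(i)}$ be the letters that agent $i$ queries in the run. Let $A$ be the union of these sets over the agents that send a message in the run. Then $|A|\le k^2/4$, so $\Pi(A^*)\le2$.

By (3) and induction, the senders stay in $\operatorname{span}(\mathcal VA^*)$. A silent agent $i$ stays in $\operatorname{span}(\mathcal VA^*(A^{(i)})^*)$. So after the run all subspaces lie in $\operatorname{span}(\mathcal VA^*\mathcal Y)$, where $\mathcal Y=\bigcup_i(A^{(i)})^*$.

The set $\mathcal Y$ is prefix-closed and suffix-closed. Since $k^2\ge2n$, Lemma 3 gives $\pi_\ell(\mathcal Y)\le\min\{1,m2^{-\ell}\}$. By Lemma 2, a light run therefore adds $O(\log2m)$ to $\Pi$. A single step, with its messages, adds at most $2$.

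Greedy cutting gives at most $8T/n+8nM/k^2\le16T/n$ blocks and one final run. Also $T/n=\Omega(1)$, by (4) and (1). Lemma 5(b) thus applies with $Z=O((T/n)\log2m)$. It gives

$$\hat T^4k^2=\Omega\big(n^4/\log^4(2m)\big).$$

Substituting $k^2$ and dividing by $n^2$ proves the theorem. ∎

## 6 Conclusion

For ill-conditioned problems in unrestricted dimension, we have determined the achievable pairs of time and work, up to a factor $O(\log2N)$, when local losses are convex and components need not be. Up to that factor, local convexity never improves the optimal time. It reduces the work when there are more agents than components per agent. Unless $m\gtrsim n^4$, the full saving requires a slower algorithm.

Four questions remain: whether the logarithm is needed, whether the lower bounds hold in polynomial dimension, what happens for $\kappa$ below (1), and whether Theorem 3 is tight.

## References

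[1] H. Ye, W. Xiong, and T. Zhang, "PMGT-VR: A decentralized proximal-gradient algorithmic framework with variance reduction," arXiv:2012.15010.

[2] Z. Liu and B. K. H. Low, "Decentralized sum-of-nonconvex optimization," *AAAI*, 2024.

[3] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *JMLR*, 2018.

[4] Z. Allen-Zhu, "Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization," *ICML*, 2018.

[5] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[6] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," *ICML*, 2019.

[7] D. Lin, Y. Han, H. Ye, and Z. Zhang, "Stochastic distributed optimization under average second-order similarity: Algorithms and analysis," *NeurIPS*, 2023.

[8] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

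[9] W. Wu et al., "Matching randomized bounds for finite-sum nonconvex-concave optimization," arXiv:2610.16991.

[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," *ICML*, 2017.

[11] H. Hendrikx, F. Bach, and L. Massoulié, "An optimal algorithm for decentralized finite sum optimization," arXiv:2005.10675.

[12] H. Li, Z. Lin, and Y. Fang, "Variance reduced EXTRA and DIGing and their optimal acceleration for strongly convex decentralized optimization," arXiv:2009.04373.

[13] L. Luo, Y. Bai, L. Chen, Y. Liu, and H. Ye, "On the complexity of decentralized smooth nonconvex finite-sum optimization," arXiv:2210.13931.

[14] I. Sokolov, L. Condat, and P. Richtárik, "SILAGE: Memory-efficient, full-gradient-free nonconvex optimization for nested finite sums," arXiv:2606.15832.

[15] D. Garber et al., "Faster eigenvector computation via shift-and-invert preconditioning," *ICML*, 2016.

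[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables*. AMS, 1992.

[18] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

[19] D. Kovalev, S. Horváth, and P. Richtárik, "Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop," *ALT*, 2020.

[20] J. Wang, W. Wang, and N. Srebro, "Memory and communication efficient distributed stochastic optimization with minibatch-prox," *COLT*, 2017.

[21] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Ch. 13. Cambridge University Press, 2014.

[22] G. Lan, "An optimal method for stochastic composite optimization," *Math. Program.*, 2012.

[23] O. Güler, "New proximal point algorithms for convex minimization," *SIAM J. Optim.*, 1992.

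[24] H. Ye, L. Luo, Z. Zhou, and T. Zhang, "Multi-consensus decentralized accelerated gradient descent," arXiv:2005.00797.

[25] F. Chung, V. Faber, and T. Manteuffel, "An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian," *SIAM J. Discrete Math.*, 1994.

## Appendix A: Proofs of Lemmas 1–5

**Proof of Lemma 1.** We have $\|U(\xi)\|\le\|\xi\|$ and $\mu\le\lambda$. In both instances, $\|\Sigma_a\|\le k$ and $\|\xi_a\|\le\sqrt2\,k$. Hence

$$\|H_a\|\le\lambda(2+k+2\sqrt2\,k)\le8k\lambda=L.$$

Let $\bar\xi_i=\frac1n\sum_j\xi_{i,j}$ and $U_i=U(\bar\xi_i)$. The operator $U_iU_i^\top$ vanishes on level $0$ and equals $I\otimes\bar\xi_i\bar\xi_i^\top$ on the other levels.

In the masked instance $\bar\xi_i=\phi$, so the local losses coincide and $U_iU_i^\top\preceq P$. In the split instance, $\bar\xi_i$ has squared norm $m$ and is supported on the letters of agent $i$, so $U_iU_i^\top\preceq mP_i$. In both cases,

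$$\nabla^2f_i\succeq\mu I+\lambda(I-U_i)(I-U_i)^\top\succeq\mu I.$$

Tensoring with the identity and rotating preserve these properties. ∎

**Proof of Lemma 2.** Let $V_\ell$ and $Y_\ell$ be the spans of the words of length $\ell$ in $\mathcal V$ and $\mathcal Y$. The closure assumptions give

$$V_s\subseteq V_{s-1}\otimes\mathcal K,\qquad Y_s\subseteq\mathcal K\otimes Y_{s-1}.$$

Let $X_s$ be the orthogonal complement of $V_s$ in $V_{s-1}\otimes\mathcal K$, and write $\pi_s=\pi_s(\mathcal V)$. The projection of $\phi^{\otimes s}$ onto $V_{s-1}\otimes\mathcal K$ has squared norm $\pi_{s-1}$. So

$$\|\operatorname{proj}_{X_s}\phi^{\otimes s}\|^2=\pi_{s-1}-\pi_s\ge0,$$

which is the first claim.

The words of length $\ell$ in $\mathcal V\mathcal Y$ span $\sum_{s=0}^\ell V_s\otimes Y_{\ell-s}$. For $1\le s\le\ell$,

$$V_{s-1}\otimes Y_{\ell-s+1}\subseteq V_{s-1}\otimes\mathcal K\otimes Y_{\ell-s}=V_s\otimes Y_{\ell-s}+X_s\otimes Y_{\ell-s}.$$

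By downward induction on $s$, the span is contained in

$$V_\ell+\sum_{s=1}^\ell X_s\otimes Y_{\ell-s}.$$

This sum is orthogonal. Indeed, its $s$-th term is orthogonal to $V_s\otimes\mathcal K^{\otimes(\ell-s)}$, which contains $V_\ell$ and all later terms. Therefore

$$\pi_\ell(\mathcal V\mathcal Y)\le\pi_\ell+\sum_{s=1}^\ell(\pi_{s-1}-\pi_s)\,\pi_{\ell-s}(\mathcal Y).$$

Sum over $\ell$ and use $\sum_{s\ge1}(\pi_{s-1}-\pi_s)\le1$. ∎

**Proof of Lemma 3.** Put $n_i=|A^{(i)}|$. Define $\chi_i\in\mathbb R^N$ to have entry $1/k$ on $A^{(i)}$, entry $-n_i/(k(n-n_i))$ on the other letters of agent $i$, and zero elsewhere.

The entries of $\chi_i$ sum to zero, and $\chi_i\perp\phi$. So $\langle\chi_i,\xi_a\rangle=1$ for $a\in A^{(i)}$, and $\langle\chi_i,\xi_a\rangle=0$ for letters of other agents. Also

$$\|\chi_i\|^2=\frac{n_i}{k^2}\Big(1+\frac{n_i}{n-n_i}\Big)\le\frac{2n_i}{k^2}.$$

Every letter has $\langle\phi,\xi_a\rangle=1$. Hence $\phi^{\otimes\ell}$ and $\sum_i\chi_i^{\otimes\ell}$ both have inner product $1$ with each word of length $\ell$ in $\bigcup_i(A^{(i)})^*$. They therefore have the same projection onto the span of these words. The $\chi_i$ are mutually orthogonal, so this projection has squared norm at most $\sum_i\|\chi_i\|^{2\ell}$. ∎

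**Proof of Lemma 4.** Let $\ell_0=\lfloor2\Pi_0\rfloor$. Monotonicity gives $\pi_\ell(\mathcal V)\le\Pi_0/(\ell+1)\le\frac12$ for $\ell\ge\ell_0$. Hence

$$\operatorname{dist}^2(x^\star,\operatorname{span}\mathcal V)=\sum_{\ell=0}^Dc_\ell^2\big(1-\pi_\ell(\mathcal V)\big)\ge\frac12\sum_{\ell=\ell_0}^Dc_\ell^2.$$

Put $\omega=e^{-\nu}$, so that $\mu=\lambda(1-\omega)^2/\omega$. We have $0\le c_\ell\le\omega^\ell$, and $c_\ell\to\omega^\ell$ as $D\to\infty$. Thus

$$\frac\mu2\sum_{\ell=\ell_0}^Dc_\ell^2\to\frac{\mu\,\omega^{2\ell_0}}{2(1-\omega^2)},\qquad f(0)-f(x^\star)=\frac{\mu+\lambda-\lambda c_1}2\to\frac\mu{2(1-\omega)}.$$

The ratio of the limits is $\omega^{2\ell_0}/(1+\omega)$, which is strictly larger than $\frac12e^{-4\nu\Pi_0}$. So every sufficiently large $D$ works. ∎

**Proof of Lemma 5.** Take $D$ from Lemma 4 with $\Pi_0=3+Z$. In both cases we show that

$$\epsilon\ge\tfrac1{16}e^{-4\nu(3+Z)}.\tag{5}$$

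Since $\nu\le1$ and $\log(1/\epsilon)\ge30$, inequality (5) gives $4\nu Z\ge\frac12\log(1/\epsilon)$. The lemma then follows from $\nu\le\sqrt{8k/\kappa}$.

In case (b), inequality (5) follows directly from Lemma 4 and strong convexity.

In case (a), take $d'\ge4(4G+1)\dim E$ and let $Q$ be Haar distributed. Stop the algorithm just before it would exceed $4T$ steps or $4G$ queries. By Markov's inequality, the event $\mathcal E$ that it finishes without being stopped has probability at least $\frac12$.

*Revealing $Q$ gradually.* A uniformly random isometry maps a fixed unit vector to a uniform unit vector. Given that image, it is a uniformly random isometry between the two orthogonal complements. Its inverse has the same properties. By induction, after adaptive evaluations of $Q$ and $Q^\top$ have revealed $Q$ on a subspace $\mathcal S$, the rest of $Q$ is a uniformly random isometry from $\mathcal S^\perp$ to $(Q\mathcal S)^\perp$.

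We may therefore generate the evaluations as follows.

- Evaluating $Qv$ replaces $\mathcal S$ by $\mathcal S+\mathbb Rv$.
- To evaluate $Q^\top x$, draw a fresh standard Gaussian vector $\Gamma\in E\otimes\mathbb R^{d'}$. Give the component of $Q^\top x$ in $\mathcal S^\perp$ the direction of $\operatorname{proj}_{\mathcal S^\perp}\Gamma$. The new subspace lies in $\mathcal S+\mathbb R\Gamma$.

First evaluate $Q(g_0\otimes e)$. At each step, evaluate $Q^\top x$ for all its queries $(a,x)$, and only then evaluate $Q$ at the vectors $(H_a\otimes I)Q^\top x$. These evaluations determine all values and gradients. At the end, evaluate $Q^\top\hat x$.

At most $4G+1$ Gaussian vectors are needed, and we draw them in advance. View them as matrices with $\dim E$ rows and $d'$ columns, and let $\mathcal R\subseteq\mathbb R^{d'}$ be the span of all their rows. The law of $\mathcal R$ is rotation invariant, and $\dim\mathcal R\le d'/4$. So $\mathbb E\|\operatorname{proj}_{\mathcal R}e\|^2\le\frac14$.

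*Locating the output.* Let $\mathcal V_t=\hat A_1\cdots\hat A_t$. We claim that after step $t$,

$$\mathcal S\subseteq(\operatorname{span}\mathcal V_t)\otimes e+E\otimes\mathcal R.$$

This holds initially. Evaluations of $Q^\top$ preserve it, because each $\Gamma$ lies in $E\otimes\mathcal R$. For $a\in A_t$, the operator $H_a\otimes I$ preserves $E\otimes\mathcal R$. By (3), it maps $(\operatorname{span}\mathcal V_{t-1})\otimes e$ into $(\operatorname{span}\mathcal V_t)\otimes e$. This proves the claim.

On $\mathcal E$, let $V$ be the span of the final set of words. The projector $\operatorname{proj}_{V^\perp}\otimes\operatorname{proj}_{\mathcal R^\perp}$ annihilates $Q^\top\hat x$. Hence

$$\|\hat x-Q(x^\star\otimes e)\|^2\ge\operatorname{dist}^2(x^\star,V)\,\big(1-\|\operatorname{proj}_{\mathcal R}e\|^2\big).$$

Lemma 4 bounds the first factor for every schedule within the budget, so it does not matter how the schedule depends on $Q$. For the second factor,

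$$\mathbb E\big[\mathbf 1_{\mathcal E}\,(1-\|\operatorname{proj}_{\mathcal R}e\|^2)\big]\ge\tfrac12-\tfrac14=\tfrac14.$$

Strong convexity now gives (5). ∎

## Appendix B: Proofs of Lemmas 6 and 7

**Proof of Lemma 6.** The function $F_B$ is convex and $L$-smooth, and $\Phi_B$ is $\beta$-strongly convex. Condition on $B$ and on the starting point $u$ of a pass. Put

$$R=\|u-x_B\|,\qquad s_\tau=\frac{\tau(\tau+1)}{8L},\qquad\delta_\tau=g_\tau-\nabla F_B(\hat u_\tau).$$

Then $s_\tau=s_{\tau-1}+\eta_\tau$, $\alpha_\tau=\eta_\tau/s_\tau$ and $Ls_\tau\alpha_\tau^2\le\frac12$. Smoothness and convexity at $\hat u_\tau$ give

$$s_\tau F_B(\bar u_\tau)\le s_{\tau-1}F_B(\bar u_{\tau-1})+\eta_\tau\big(F_B(x_B)+\langle\nabla F_B(\hat u_\tau),v_\tau-x_B\rangle\big)+\tfrac14\|v_\tau-v_{\tau-1}\|^2.$$

The optimality condition for $v_\tau$ gives

$$\eta_\tau\big(\langle g_\tau,v_\tau-x_B\rangle+r_y(v_\tau)-r_y(x_B)\big)\le\tfrac12\big(\|v_{\tau-1}-x_B\|^2-\|v_\tau-x_B\|^2-\|v_\tau-v_{\tau-1}\|^2\big).$$

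By Young's inequality,

$$-\eta_\tau\langle\delta_\tau,v_\tau-x_B\rangle\le-\eta_\tau\langle\delta_\tau,v_{\tau-1}-x_B\rangle+\eta_\tau^2\|\delta_\tau\|^2+\tfrac14\|v_\tau-v_{\tau-1}\|^2.$$

Given the past, $\delta_\tau$ is an average of $pb$ independent centered terms. Its mean is zero and its second moment is at most $L^2\|\hat u_\tau-u\|^2/(pb)$. Define

$$\mathcal L_\tau=\mathbb E\Big[s_\tau\big(\Phi_B(\bar u_\tau)-\Phi_B(x_B)\big)+\tfrac12\|v_\tau-x_B\|^2\Big],\qquad\mathcal L_0=\tfrac12R^2.$$

Adding the three inequalities and using convexity of $r_y$, we get

$$\mathcal L_\tau\le\mathcal L_{\tau-1}+\frac{\tau^2}{16pb}\,\mathbb E\|\hat u_\tau-u\|^2.$$

We show by induction that $\mathcal L_\tau\le R^2$. If this holds before $\tau$, then $\mathbb E\|v_{\tau'}-x_B\|^2\le2R^2$ for all $\tau'<\tau$. Each $\hat u_{\tau'}$ with $\tau'\le\tau$ is a fixed convex combination of these points. Hence $\mathbb E\|\hat u_{\tau'}-u\|^2\le6R^2$, and

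$$\mathcal L_\tau\le\frac{R^2}2+\frac{6J^3R^2}{16pb}\le R^2.$$

At $\tau=J$ this gives

$$\frac\beta2\,\mathbb E\|\bar u_J-x_B\|^2\le\frac{8LR^2}{J^2}\le\frac{\beta R^2}4.$$

So each pass halves the expected squared distance to $x_B$, which proves the first bound.

Now let $u$ be the final point. The proximal-gradient map in step 2 is nonexpansive and fixes $x_B$, so $\|x^+-x_B\|\le\|u-x_B\|$. It follows that $\|\zeta\|\le2L\|u-x^+\|\le4L\|u-x_B\|$. The optimality condition for $x^+$ says that $\zeta\in\partial\Phi_B(x^+)$, which is equivalent to $g\in\partial h_B(x^+)$. ∎

**Proof of Lemma 7.** If $p=m$, then $h_B=h$ and there is nothing to prove. Let $p<m$, so that $p\ge128k$.

Put $\psi_i=D_{f_i}(\cdot,\tilde x)$, which is convex and $L$-smooth. Define

$$\Theta_B=\frac1m\sum_{i=1}^m\psi_i-\frac1p\sum_{i\in B}\psi_i,\qquad\Xi=\mathbb E\,\frac1p\sum_{i\in B}\|\nabla\psi_i(x_B)\|^2.$$

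Then $h-h_B=\Theta_B$ on $\operatorname{dom}r$.

Draw $i\in B$ and $i'\notin B$ uniformly, and let $B'$ be $B$ with $i$ replaced by $i'$. The triples $(B,i,i')$ and $(B',i',i)$ have the same law. Moreover,

$$\Theta_B=\frac{m-p}m\,\mathbb E\big[\psi_{i'}-\psi_i\mid B\big].\tag{6}$$

Set $\rho=\|x_B-x_{B'}\|$, $\sigma=\|\nabla\psi_i(x_B)\|+\|\nabla\psi_{i'}(x_{B'})\|$, and

$$\Upsilon=\psi_{i'}(x_B)-\psi_{i'}(x_{B'})+\psi_i(x_{B'})-\psi_i(x_B).$$

By symmetry, $\mathbb E\sigma^2\le4\Xi$. Since $\Phi_{B'}-\Phi_B=(\psi_{i'}-\psi_i)/p$, strong convexity gives

$$\Upsilon/p=\big[\Phi_{B'}(x_B)-\Phi_{B'}(x_{B'})\big]+\big[\Phi_B(x_{B'})-\Phi_B(x_B)\big]\ge\beta\rho^2.$$

Smoothness gives $\Upsilon\le\sigma\rho+L\rho^2\le\sigma\rho+\Upsilon/2$. Together, these imply

$$\rho\le\frac{2\sigma}{p\beta},\qquad0\le\Upsilon\le\frac{4\sigma^2}{p\beta}.$$

In particular, $\|\nabla\psi_{i'}(x_B)-\nabla\psi_i(x_B)\|\le\sigma+L\rho\le2\sigma$. By (6), symmetry and Jensen's inequality,

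$$\mathbb E\,\Theta_B(x_B)\le\tfrac12\mathbb E\Upsilon\le\frac{8\,\Xi}{p\beta},\qquad\mathbb E\|\nabla\Theta_B(x_B)\|^2\le16\,\Xi.$$

It remains to pass from $x_B$ to $x^+$. Let $\varrho=\|x^+-x_B\|$. The function $\Theta_B$ is an $L$-smooth function minus a convex one, so

$$\Theta_B(x^+)\le\Theta_B(x_B)+\frac{\|\nabla\Theta_B(x_B)\|^2}{2p\beta}+\frac{p\beta+L}2\,\varrho^2.$$

Convexity and smoothness of $f_i$ give $\|\nabla\psi_i(x^+)\|^2\le2LD_{f_i}(\tilde x,x^+)$. Hence

$$\Xi\le4L\,\mathbb E\,D_{f_B}(\tilde x,x^+)+2L^2\,\mathbb E\varrho^2.$$

Combining these bounds,

$$\mathbb E\,\Theta_B(x^+)\le\frac{64k}p\,\mathbb E\,D_{f_B}(\tilde x,x^+)+\Big(\frac{32kL}p+\frac{p\beta+L}2\Big)\mathbb E\varrho^2.$$

The first coefficient is $q$. The second is at most $p\beta\le m\beta$, because $p\ge128k$. ∎
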